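# Beyond the Gram matrix: minimax $\mathbb L_1$ rates of testing in ill-conditioned mixture-models with unbounded components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples on $[0,1)$ are drawn from mixtures of a fixed number of components, with the same known varying mixing-weights. We test the equality of the components against $\mathbb L_1$-separated alternatives whose differences lie in a Haar–Besov ball of smoothness $s>0$. We find the minimax rate for every design whose information matrix has smallest eigenvalue above a constant, and for every bound $A\in[2,\infty]$ on the components. The smallest eigenvalue of the Gram matrix of the weights determines the rate if $A$ is fixed and finite, or if $s\ge1/4$. For unbounded components this threshold cannot be lowered. We construct two designs with the same Gram matrix, and any prescribed number of equal moments, whose rates differ by a power of the sample size for every $s<1/4$. In this range, adaptation to $s$ is free for one design and impossible without loss for the other.

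*Keywords:* Besov spaces, Closeness testing, Minimax theory, Mixture-models, Nonparametric tests

## 1. Introduction

Mixture-models with varying mixing-weights describe data in which the class of each individual is missing, while the probability of each class is known. We refer to Maiboroda (1996) for the estimation of the components, and to Maiboroda and Sugakova (2012) for an application. Minimax two-sample testing was studied by Butucea and Tribouley (2006) for one component and by Autin and Pouet (2011, 2012) for several.

Autin and Pouet (2014) let the smallest eigenvalue $k_n$ of the Gram matrix of the weights tend to zero. Put $N=nk_n$. For bounded components, $\mathbb L_2$ separation and differences of Besov smoothness $s>1/4$, they showed that

- the minimax rate is $N^{-2s/(1+4s)}$,
- adaptation to $s$ replaces $N$ by $N/\sqrt{\ln\ln n}$, if $k_n$ decreases slowly enough.

In their setting the design therefore acts through a single number. We determine how far this conclusion extends when boundedness and the restriction on $s$ are removed. We work on $[0,1)$ with the $\mathbb L_1$ distance, which makes sense for all densities and gives the same rate as $\mathbb L_2$ in the bounded case.

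The closest work on unbounded components concerns two i.i.d. samples on an alphabet of size $d$. There, detecting an $\ell_1$ distance $\varepsilon$ takes of order $\sqrt d/\varepsilon^2+d^{2/3}/\varepsilon^{4/3}$ observations (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). The second term appears because heavy letters, common to both distributions, mask the light letters that carry the signal. Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016) treat unequal sample sizes, the latter by "flattening" heavy letters with a pilot sample. We borrow both ideas, masking and flattening.

Other mixture problems have been considered in that literature. Aliakbarpour et al. (2019) test whether a distribution is a mixture of two others. Black and Ye (2025) test closeness from contaminated samples whose labels can be queried. For Hölder densities, Kim (2026) points out that boundedness removes the heavy-letter term, and proves an iterated-logarithm cost of adaptation in $\mathbb L_1$. To our knowledge, the effect of a general design of weights on masking has not been determined.

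The setting is described in Section 2. In Section 3 we show that

- the minimax rate is governed by an effective sample size that depends on the resolution and is the value of a convex program of dimension depending only on the number of components,
- the rate $N^{-2s/(1+4s)}$ holds for all $s>0$ if the components are bounded, and for $s\ge1/4$ if they are not,
- for unbounded components and $s<1/4$, the rate lies between $N^{-2s/(1+4s)}$ and $N^{-3s/(2+4s)}$, and **both extremes are attained by two designs with the same Gram matrix**, and even with the same moments up to any given order,
- a single test attains $N^{-3s/(2+4s)}$ for all $s\le1/4$, so that adaptation is free for the second of these designs, whereas it is not for the first.

The main difficulty is that a spike in one component can be offset by a dip in another. Which spikes stay invisible, and which pairs of observations they disturb, depends on the whole design. All proofs are in Appendix A.

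## 2. Setting of the study

### 2.1. Mixture-model with varying mixing-weights

We observe independent variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ in $[0,1)$. The densities of $Y_i$ and $Z_i$ are
$$f_i=\sum_{l=1}^M\omega_l(i)p_l,\qquad g_i=\sum_{l=1}^M\omega_l(i)q_l .$$
The probability vectors $\omega(i)\in\mathbb R^M$ are known and form the *design*. The components $\vec p=(p_l)$ and $\vec q=(q_l)$ are unknown probability densities bounded by a given $A\in[2,\infty]$. The value $A=\infty$ means that there is no bound.

Let $G=\sum_i\omega(i)\omega(i)^\top$ be the information matrix, that is, $n$ times the Gram matrix. Its smallest eigenvalue is $N=nk_n$. The following is assumed throughout.

**Assumption 2.1.** $N\ge2M$.

For $h\in\mathbb R^M$ we write $h[i]=\langle\omega(i),h\rangle$. The Euclidean, $\ell_1$ and maximum norms are $|h|$, $|h|_1$ and $|h|_\infty$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Note that $\mathbf 1[i]=1$ and $|h[i]|\le|h|_\infty$.

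### 2.2. Wavelet setting and hypotheses testing problem

Let $\mathcal I_j$ be the partition of $[0,1)$ into $2^j$ dyadic intervals, and let $\Pi_j$ be the operator of averaging on these intervals. For $s,R>0$, the Besov ball associated with the Haar basis is
$$\mathcal B^s_{2,\infty}(R)=\{f\in\mathbb L_2:\ \|f-\Pi_jf\|_2\le R2^{-js}\text{ for all }j\ge0\}.$$
Among components bounded by $A$, we test $\Theta_0=\{\vec p=\vec q\}$ against
$$\Theta_1(s,\rho)=\Big\{(\vec p,\vec q):\ p_l-q_l\in\mathcal B^s_{2,\infty}(R)\text{ for all }l,\ \ \max_l\|p_l-q_l\|_1\ge\rho\Big\}.$$
As in Autin and Pouet (2014), only the differences are assumed smooth.

The risk of a possibly randomized test $\Delta$ against a set $\Theta$ is
$$\mathcal R(\Delta,\Theta)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_\Theta\mathbb P(\Delta=0),$$
with $\sup\emptyset=0$. Fix $\gamma\in(0,1)$. The minimax separation is
$$\rho_n(s)=\inf\{\rho>0:\ \mathcal R(\Delta,\Theta_1(s,\rho))\le\gamma\text{ for some }\Delta\}.$$

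### 2.3. Effective sample size

For $d=2^j$, let $\mathcal C_d=\{c\in[-1,1]^n:\sum_ic_i^2\le d\}$ and define a norm on $\mathbb R^M$ by
$$\|h\|_{(d)}=\max_{c\in\mathcal C_d}\frac1d\sum_ic_ih[i].$$
This is a rescaling of the classical $K$-functional between $\ell_1$ and $\ell_2$ (see Montgomery-Smith, 1990). With the convention $0/0=0$, put
$$\mathcal V_d=\{v\in\mathbb R^M:\ 0\le v_l\le A\text{ for all }l,\ \|v-\mathbf 1\|_{(d)}\le1\},\qquad K_d(i,i')=\max_{v\in\mathcal V_d}\frac{v[i]\,v[i']}{|v|_\infty}.$$
The set $\mathcal V_d$ is compact and convex, and contains $\mathbf 1$.

Informally, $\mathcal V_d$ lists the heights that the components can take on a cell of length $1/d$ without being told apart from the uniform density. A proportion of order $1/|v|_\infty$ of the cells can have height $v$. So $K_d(i,i')$ measures how much such cells can increase the chance that observations $i$ and $i'$ fall in the same cell.

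**Definition 2.1.** The *effective sample size* $N_d$ is given by
$$N_d^2=\min_B\ \sum_{i,i'=1}^n\frac{\big(\omega(i)^\top B\,\omega(i')\big)^2}{K_d(i,i')},\tag{1}$$
where $B$ ranges over the positive semidefinite $M\times M$ matrices of trace one. We denote a minimizer by $B_d$.

By Lemma A.1, $N_d\le N$, $N_d$ is nonincreasing in $d$, and $N_1\ge1$. We may therefore define
$$d_s=\max\{d=2^j:\ d^{1+4s}\le N_d^2\}.\tag{2}$$

## 3. Optimal testing procedures

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(1/2)$ variables, independent of the data. The pairs with $\xi_i=0$ form a pilot sample. For an interval $I$, put
$$D_i(I)=1_I(Y_i)-1_I(Z_i),\qquad X_i(I)=(1-\xi_i)\big(1_I(Y_i)+1_I(Z_i)\big).$$

### 3.1. Non-adaptive case

#### 3.1.1. Testing procedure $\Delta_{d,z}$

Fix $d=2^j$. The statistic uses a kernel on pairs of observations and a weight on each cell.

*The kernel.* For each $l$, choose a point of $\mathcal V_d$ with largest $l$-th coordinate, and let $b$ be the sum of these $M$ points. Put $G_b=\sum_i\omega(i)\omega(i)^\top/b[i]$ and
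$$H(i,i')=\frac{\omega(i)^\top B_d\,\omega(i')}{N_dK_d(i,i')}+\frac{\omega(i)^\top G_b^{-1}\omega(i')}{b[i]\,b[i']}.\tag{3}$$
The first term is the optimal kernel for (1). The second serves to control the variance under the alternative.

*The weights.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Lindenstrauss and Tzafriri, 1977). The dual unit ball of $\|\cdot\|_{(d)}$ consists of the maps $h\mapsto d^{-1}\sum_ic_ih[i]$ with $c\in\mathcal C_d$. Hence there are $e_1,\dots,e_M$ with $\|e_l\|_{(d)}=1$, and $c^1,\dots,c^M\in\mathcal C_d$, such that
$$h=\sum_le_l\,\frac1d\sum_ic_i^lh[i]\quad\text{for all }h.$$
Define the norm $\tau(v)=\min_h\max(|v-h|_\infty,\|h\|_{(d)})$, and put
$$\hat v(I)=\sum_le_l\sum_ic_i^lX_i(I),\qquad\hat t_I=1+\tau(\hat v(I)).$$

The test $\Delta_{d,z}$ rejects when $T_d>z\sqrt d$, where
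$$T_d=d\sum_{I\in\mathcal I_j}\frac1{\hat t_I}\sum_{i\ne i'}\xi_i\xi_{i'}H(i,i')D_i(I)D_{i'}(I).$$

#### 3.1.2. Optimality of $\Delta_{d,z}$ and minimax rate

**Theorem 3.1 (Upper bound).** *There exist $z=z(M,\gamma)$ and $C_\gamma=C_\gamma(M,R,\gamma)$ such that, for every design satisfying Assumption 2.1, every $A\in[2,\infty]$ and every $s>0$,*
$$\mathcal R\big(\Delta_{d_s,z},\Theta_1(s,C_\gamma d_s^{-s})\big)\le\gamma .$$

**Theorem 3.2 (Lower bound).** *There exists $c_\gamma=c_\gamma(M,R,\gamma)>0$ such that, under the same conditions, every test $\Delta$ satisfies*
$$\mathcal R\big(\Delta,\Theta_1(s,c_\gamma(2d_s)^{-s})\big)>\gamma .$$

In the next statement, constants depend only on $M,R,\gamma,s$, except where indicated.

**Corollary 3.1.** *Under Assumption 2.1, $\rho_n(s)\asymp d_s^{-s}$. In particular:*

1. *If $A<\infty$, then $\rho_n(s)\asymp N^{-2s/(1+4s)}$ for all $s>0$, with constants depending also on $A$.*
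2. *If $s\ge1/4$, then $\rho_n(s)\asymp N^{-2s/(1+4s)}$, uniformly in $A\in[2,\infty]$.*
3. *If $A=\infty$ and $s\le1/4$, then*
$$N^{-\frac{2s}{1+4s}}\vee(nN^2)^{-\frac{s}{2+4s}}\ \lesssim\ \rho_n(s)\ \lesssim\ N^{-\frac{3s}{2+4s}}.\tag{4}$$

**Remark 3.1.** Propositions A.1 and A.2 use no smoothness. For $A=\infty$, they show that on an alphabet of size $d=2^j$ with $2\le d\le N_d^2$, the minimax $\ell_1$ separation is of order $d^{1/4}N_d^{-1/2}$. For $M=1$ we have $N_d^2\asymp n^2/(1+d/n)$, which gives back the rate of Chan et al. (2014).

#### 3.1.3. The Gram matrix does not determine the rate

The whole range (4) occurs.

**Example 3.1.** Let $M=2$, $A=\infty$, $m\le n/2$ and $0<\eta\le1$. Take $\omega(i)=(1-\eta,\eta)$ for $i\le m$, and $\omega(i)=(1,0)$ otherwise. Then $N\asymp m\eta^2$ and, with $n_*=\min(n,m/\eta)$,
$$N_d^2\asymp\frac{N^2}{1+d/n_*},\qquad\rho_n(s)\asymp N^{-\frac{2s}{1+4s}}\vee(n_*N^2)^{-\frac s{2+4s}}.$$
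For given $n$ and $N$, a few exact labels ($\eta=1$) give the worst rate, and many weak labels ($m\asymp n$) give the best.

These designs have different Gram matrices, so one might hope for a formula that uses more of $G$, or higher moments of the weights. The next theorem rules this out.

**Theorem 3.3.** *Let $M=2$, $A=\infty$ and let $L\ge2$ be an integer. For all large $n$ there are two designs $\omega^{\mathrm I}$ and $\omega^{\mathrm{II}}$ such that*
$$\sum_{i=1}^nP(\omega^{\mathrm I}(i))=\sum_{i=1}^nP(\omega^{\mathrm{II}}(i))\quad\text{for every polynomial }P\text{ of degree at most }L.$$
*In particular they have the same Gram matrix. Moreover $N\asymp\sqrt n$ and, for all $0<s\le1/4$,*
$$\rho_n^{\mathrm I}(s)\asymp N^{-\frac{2s}{1+4s}},\qquad\rho_n^{\mathrm{II}}(s)\asymp N^{-\frac{3s}{2+4s}}.$$
*The constants depend only on $L,R,\gamma$.*

### 3.2. Adaptive case

#### 3.2.1. Testing procedure $\Delta_{\star,z}$

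Let $a(i)=G^{-1}\omega(i)$. Up to a factor $n$, these are Maiboroda's coefficients, also used by Autin and Pouet (2014). Let $I^-$ and $I^+$ be the two halves of a dyadic interval $I$, and put
$$\hat t^\star_I=1+N\Big|\sum_ia(i)X_i(I)\Big|_1,\qquad T_j^\star=\sum_{I\in\mathcal I_j}\frac1{\hat t_I^\star}\sum_{i\ne i'}\xi_i\xi_{i'}\langle a(i),a(i')\rangle D_i(I^-)D_{i'}(I^+).$$
The test $\Delta_{\star,z}$ rejects when $T_j^\star>zN^{-3/2}$ for some $j$ with $2^j\le N^{3/2}$. Two observations contribute only at the level where they are separated, which makes the null variances summable over $j$.

#### 3.2.2. Performance of $\Delta_{\star,z}$ and cost of adaptation

**Theorem 3.4 (Upper bound).** *There exist $z=z(M,\gamma)$ and $C_\star=C_\star(M,R,\gamma)$ such that, for every design satisfying Assumption 2.1 and every $A\in[2,\infty]$,*
$$\mathcal R\Big(\Delta_{\star,z},\bigcup_{0<s\le1/4}\Theta_1\big(s,C_\star N^{-\frac{3s}{2+4s}}\big)\Big)\le\gamma .$$

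The next bound is that of Spokoiny (1996) and Autin and Pouet (2014), in the form needed here: $\mathbb L_1$ separation, small $s$, and no restriction on the decay of $k_n$ beyond $N\to\infty$. Its proof follows theirs.

**Theorem 3.5 (Lower bound).** *Let $0<s_*<s^*$, $A\in[2,\infty]$ and $c_\star=\min(1,R)/\sqrt M$. Along any sequence of designs with $N\to\infty$,*
$$\inf_\Delta\mathcal R\Big(\Delta,\bigcup_{s_*\le s\le s^*}\Theta_1\big(s,c_\star(N/\sqrt{\ln\ln N})^{-\frac{2s}{1+4s}}\big)\Big)\longrightarrow1 .$$

Theorems 3.3, 3.4 and 3.5 immediately give the following.

**Corollary 3.2.** *Let $A=\infty$ and $0<s_*<s^*\le1/4$. For the design $\omega^{\mathrm{II}}$, the test $\Delta_{\star,z}$ attains the minimax rate simultaneously for all $s\in[s_*,s^*]$. For the design $\omega^{\mathrm I}$, which has the same moments up to order $L$, no test does.*

## 4. Conclusion

For $\mathbb L_1$ separation on $[0,1)$, the rate of Autin and Pouet (2014) survives the removal of either boundedness or the restriction on $s$. It does not survive the removal of both. For unbounded components and $s<1/4$, no fixed number of moments of the weights determines the exponent of the rate, or whether adaptation has a cost. The minimax rate is given instead by the effective sample size (1).

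We have not determined the exact adaptive rate for an arbitrary design. Our constants depend on $M$, and the two samples share the same weights.

## Appendix A. Proofs of theorems

Unless stated otherwise, $C$ denotes a constant depending only on $M$, which may change from line to line. We put $V_d=\max_{v\in\mathcal V_d}|v|_\infty$.

### A.1. Preliminary lemmas

**Lemma A.1.** *For every $d=2^j$:*

(a) *If $\|h\|_{(d)}\le1$, then $\sum_ih[i]^2/(1+|h[i]|)\le d$. If moreover $m$ indices have the same weight vector as $i$, then $|h[i]|\le1+d/m$.*

(b) *$1\le\min(A,1+d/n)\le K_d(i,i')\le V_d\le\min(A,2+d/N)$.*

(c) *$N^2\le(\operatorname{tr}B_dG)^2\le MV_dN_d^2$, and $N_d^2\le N^2/\min(A,1+d/n)$.*

(d) *$N_d/2\le N_{2d}\le N_d$.*

*In particular, $d\le N_d^2$ implies $V_d\le3\sqrt d$.*

*Proof.* We use twice the fact that $x^2\le y(1+x)$ with $x\ge0$ implies $x\le1+y$.

(a) Let $c_i=h[i]/(1+|h[i]|)$ and $J=d^{-1}\sum_ic_ih[i]$. Since $\sum_ic_i^2\le dJ$, the vector $c/\max(1,\sqrt J)$ lies in $\mathcal C_d$. Thus $J\le\max(1,\sqrt J)$, so $J\le1$. The second claim follows by keeping $m$ terms of the sum.

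(b) We always have
$$\|h\|_{(d)}\le d^{-1}\sum_i|h[i]|.\tag{5}$$
Hence $\min(A,1+d/n)\mathbf 1\in\mathcal V_d$, which gives the lower bound. The bounds $K_d\le V_d\le A$ are clear. If $\|h\|_{(d)}\le1$, then (a) gives $N|h|_\infty^2\le\sum_ih[i]^2\le d(1+|h|_\infty)$. So $|h|_\infty\le1+d/N$.

(c) For every admissible $B$,
$$\sum_{i,i'}(\omega(i)^\top B\omega(i'))^2=\operatorname{tr}\big((G^{1/2}BG^{1/2})^2\big)\ge(\operatorname{tr}BG)^2/M\ge N^2/M.\tag{6}$$
The left side equals $N^2$ when $B$ projects onto an eigenvector for the eigenvalue $N$. Now apply (b).

(d) Since $\frac12\mathcal C_{2d}\subset\mathcal C_d\subset\mathcal C_{2d}$, we have $\|h\|_{(2d)}\le\|h\|_{(d)}\le2\|h\|_{(2d)}$. Hence $K_d\le K_{2d}$. If $v$ attains $K_{2d}(i,i')$, then $|v|_\infty\ge1$. The vector $w=(\mathbf 1+v)/2$ lies in $\mathcal V_d$, with $w\ge v/2$ and $|w|_\infty\le|v|_\infty$. Hence $K_{2d}\le4K_d$. ∎

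For an interval $I$, define the vectors
$$\lambda(I)=\frac12\int_I(\vec p+\vec q),\qquad\delta(I)=\int_I(\vec p-\vec q).$$
Then $\mathbb EX_i(I)=\lambda(I)[i]$ and $\mathbb ED_i(I)=\delta(I)[i]$.

**Lemma A.2.** *For $I\in\mathcal I_j$, let $t_I\ge1$ be deterministic and $\hat t_I\ge1$ random. Suppose that there are $c^1,\dots,c^M\in[-1,1]^n$ such that, for all $I$,*
$$|\hat t_I-t_I|\le\sum_l\Big|\sum_ic_i^l\big(X_i(I)-\mathbb EX_i(I)\big)\Big|,\qquad\max_l\sum_i(c_i^l)^2\,\mathbb EX_i(I)\le2t_I .$$
*Then $\mathbb E\hat t_I^{-2}\le Ct_I^{-2}$. Moreover, for all deterministic $x_I\ge0$ and $y>0$,*
$$\mathbb P\Big(\sum_Ix_I/\hat t_I<y\sum_Ix_I/t_I\Big)\le Cy .$$

*Proof.* Each inner sum has independent centered terms bounded by $2$, with total variance at most $4t_I$. Hence $\mathbb E|\hat t_I-t_I|^4\le Ct_I^2$. This gives $\mathbb E\hat t_I\le Ct_I$ and
$$\mathbb E\hat t_I^{-2}\le4t_I^{-2}+\mathbb P(\hat t_I<t_I/2)\le Ct_I^{-2}.$$
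By the Cauchy–Schwarz inequality,
$$\Big(\sum_Ix_I/t_I\Big)^2\le\Big(\sum_Ix_I/\hat t_I\Big)\Big(\sum_Ix_I\hat t_I/t_I^2\Big).$$
The last factor has mean at most $C\sum_Ix_I/t_I$, and Markov's inequality concludes. ∎

Let $\mathcal F$ be the $\sigma$-field generated by $\xi$ and the pilot sample. For a symmetric kernel $H$, put
$$r_i(h)=\sum_{i'\ne i}\xi_{i'}H(i,i')h[i'],\qquad Q_\xi(h,h')=\sum_i\xi_ih[i]\,r_i(h'),\qquad Q_\xi(h)=Q_\xi(h,h).$$

**Lemma A.3.** *Let $I\mapsto I'$ be an involution of a dyadic partition, and let $W_I=W_{I'}$ be bounded $\mathcal F$-measurable weights. The statistic*
$$T=\sum_IW_I\sum_{i\ne i'}\xi_i\xi_{i'}H(i,i')D_i(I)D_{i'}(I')$$
*satisfies $\mathbb E(T\mid\mathcal F)=\sum_IW_IQ_\xi(\delta(I),\delta(I'))$ and*
$$\operatorname{Var}(T\mid\mathcal F)\le8\sum_IW_I^2\Big\{\sum_{i,i'}H(i,i')^2\lambda(I)[i]\,\lambda(I')[i']+\sum_i\lambda(I)[i]\,r_i(\delta(I'))^2\Big\}.$$

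*Proof.* Given $\mathcal F$, the vectors $D_i=(D_i(I))_I$ with $\xi_i=1$ are independent and keep their laws. Their covariance matrices satisfy $\Sigma_i\preceq2\operatorname{diag}(\lambda(I)[i])_I$. Let $W$ be the symmetric matrix with entry $W_I$ at $(I,I')$ and zeros elsewhere. Then $T=\sum_{i\ne i'}\xi_i\xi_{i'}H(i,i')D_i^\top WD_{i'}$, which gives the mean.

Centering the $D_i$ splits $T-\mathbb E(T\mid\mathcal F)$ into a quadratic part and a linear part, which are uncorrelated. Their variances are
$$2\sum_{i\ne i'}\xi_i\xi_{i'}H(i,i')^2\operatorname{tr}(W\Sigma_iW\Sigma_{i'})\quad\text{and}\quad4\sum_i\xi_i\,x_i^\top\Sigma_ix_i,$$
where $x_i=(W_Ir_i(\delta(I')))_I$. It remains to insert the bound on $\Sigma_i$. ∎

### A.2. Proof of Theorem 3.1

**Proposition A.1.** *There exist $z$ and $\Lambda$, depending only on $M$ and $\gamma$, with the following property. If $d=2^j\le N_d^2$, then $\Delta_{d,z}$ has risk at most $\gamma$ against the set of $(\vec p,\vec q)$ bounded by $A$ such that*
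$$\max_l\|\Pi_j(p_l-q_l)\|_1^2\ge\Lambda\sqrt d/N_d .\tag{7}$$

For $d=d_s$ we have $\sqrt d/N_d\le d^{-2s}$. On the Besov ball, $\|\Pi_jf\|_1\ge\|f\|_1-Rd^{-s}$. Theorem 3.1 therefore follows with $C_\gamma=R+\sqrt\Lambda$.

*Proof of Proposition A.1.* We write $K=K_d$ and $V=V_d\le3\sqrt d$.

*Step 1: the kernel.* Every $v\in\mathcal V_d$ satisfies $v\le b$. In particular $b\ge\mathbf 1$. By convexity, $b/M\in\mathcal V_d$. Consequently
$$K(i,i')\le b[i]\,b[i']\le M^2VK(i,i').$$
We also have $\sum_{i,i'}(\omega(i)^\top G_b^{-1}\omega(i'))^2/(b[i]b[i'])=M$. Together with (1) and (3), this gives
$$\sum_{i,i'}H(i,i')^2K(i,i')\le2+2M,\qquad\sum_{i,i'}H(i,i')^2\,b[i]\,b[i']\le CV.\tag{8}$$
The derivative of the objective in (1) at $B_d$, in the direction $hh^\top/|h|^2-B_d$, is nonnegative. That is,
$$\sum_{i,i'}\frac{\omega(i)^\top B_d\,\omega(i')}{K(i,i')}\,h[i]\,h[i']\ge N_d^2|h|^2 .$$
Hence
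$$Q(h):=\sum_{i,i'}H(i,i')h[i]h[i']\ \ge\ N_d|h|^2+\sum_i\frac{h[i]^2}{b[i]}.\tag{9}$$
By the Cauchy–Schwarz inequality, (8) and (9), for every $\xi$,
$$\sum_ib[i]\,r_i(h)^2\le\Big(\sum_{i,i'}H(i,i')^2b[i]b[i']\Big)\sum_{i'}\frac{h[i']^2}{b[i']}\le CVQ(h).\tag{10}$$

*Step 2: the effect of splitting.* Changing $\xi_i$ changes $Q_\xi(h)$ by $\pm2h[i]r_i(h)$. The Efron–Stein inequality, (9) and (10) give
$$\operatorname{Var}Q_\xi(h)\le\sum_ih[i]^2\,\mathbb Er_i(h)^2\le C|h|^2VQ(h)\le C\frac V{N_d}Q(h)^2 .$$
Next, $\mathbb EQ_\xi(h)=\frac14Q(h)-\frac14\sum_iH(i,i)h[i]^2$, and
$$\Big(\sum_iH(i,i)h[i]^2\Big)^2\le|h|^2\Big(\sum_iH(i,i)^2b[i]\Big)\sum_i\frac{h[i]^2}{b[i]}\le C\frac V{N_d}Q(h)^2 .$$
By polarization, the matrix of $Q_\xi-Q/4$ in a $Q$-orthonormal basis has expected squared Frobenius norm at most $CV/N_d$. Thus
$$\mathbb P\big(Q_\xi(h)\ge Q(h)/8\text{ for all }h\big)\ge1-CV/N_d.\tag{11}$$

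*Step 3: the weights.* Put $v(I)=d\lambda(I)$ and $t_I=1+\tau(v(I))$. The coordinates of $v(I)$ lie between $0$ and $A$, and
$$\sum_It_I\le\sum_I(1+|v(I)|_\infty)\le(M+1)d.\tag{12}$$
Fix $I$, write $v=v(I)$ and $t=t_I$, and let $h$ attain the minimum defining $\tau(v)$. If $c\in\mathcal C_d$, then $(c_i^2)_i\in\mathcal C_d$, so
$$\sum_ic_i^2\,\mathbb EX_i(I)=\frac1d\sum_ic_i^2v[i]\le|v-h|_\infty+\|h\|_{(d)}\le2t .$$
Also $\mathbb E\hat v(I)=v$ and $|\hat t_I-t|\le\|\hat v(I)-v\|_{(d)}$. Hence Lemma A.2 applies.

Let $w=\mathbf 1+h/(4t)$. Since $h\ge v-t\mathbf 1$, we have $4tw\ge v\ge0$. Since $|h|_\infty\le|v|_\infty+\tau(v)\le2|v|_\infty$, we have $|w|_\infty\le1+|v|_\infty/2\le A$. Finally $\|w-\mathbf 1\|_{(d)}\le1$. So $w\in\mathcal V_d$, and
$$v[i]\le4t\,b[i],\qquad v[i]\,v[i']\le16t^2(1+|v|_\infty)K(i,i').\tag{13}$$

*Step 4: the two errors.* Put
$$\mu=\mathbb E(T_d\mid\mathcal F)=d\sum_I\frac{Q_\xi(\delta(I))}{\hat t_I},\qquad\mathcal E=d\sum_I\frac{Q(\delta(I))}{t_I}.$$
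Lemma A.3 with $I'=I$, together with (8), (10) and (13), gives
$$\operatorname{Var}(T_d\mid\mathcal F)\le C\sum_I\hat t_I^{-2}\Big\{t_I^2(1+|v(I)|_\infty)+d\,t_IVQ(\delta(I))\Big\}.$$
By Lemma A.2 and (12),
$$\mathbb E(T_d-\mu)^2\le C(d+\sqrt d\,\mathcal E).\tag{14}$$
Under $\Theta_0$ we have $\mu=\mathcal E=0$. The first-type error is then at most $C/z^2$, and we fix $z$ so that this is at most $\gamma/2$.

Now assume (7) with $\Lambda\ge1$. By (9), the Cauchy–Schwarz inequality and (12),
$$\mathcal E\ge dN_d\frac{(\sum_I|\delta(I)|)^2}{\sum_It_I}\ge\frac{\Lambda\sqrt d}{M+1}.$$
So the right side of (14) is at most $C\mathcal E^2/\Lambda$. The left side of (7) is at most $4$, whence $V/N_d\le12/\Lambda$. By (11) and Lemma A.2,
$$\mathbb P(\mu<y\mathcal E/8)\le Cy+C/\Lambda .$$
If $y\Lambda\ge16(M+1)z$, then $z\sqrt d\le y\mathcal E/16$, and Chebyshev's inequality yields
$$\mathbb P(T_d\le z\sqrt d)\le Cy+C/\Lambda+C/(y^2\Lambda).$$
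Choosing first $y$ small and then $\Lambda$ large makes this at most $\gamma/2$. ∎

### A.3. Proof of Theorem 3.2

**Proposition A.2.** *There exists $c_1=c_1(M,\gamma)\in(0,1/2]$ with the following property. Let $d=2^j\le N_d^2$, $0<c_0\le c_1$ and $\varepsilon=c_0(\sqrt d/N_d)^{1/2}$. Then every test has risk greater than $\gamma$ against the set of $(\vec p,\vec q)$ bounded by $A$ such that*
$$\max_l\|p_l-q_l\|_\infty\le\varepsilon,\qquad\max_l\|p_l-q_l\|_1\ge\varepsilon/(8M),$$
*even if both hypotheses are restricted to components that are constant on the intervals of $\mathcal I_{j+1}$.*

To deduce Theorem 3.2, take $d=d_s$ and $c_0=\min(c_1,R)$. Then $\varepsilon\le R2^{-js}$, so these piecewise constant differences belong to $\mathcal B^s_{2,\infty}(R)$. By (2) and Lemma A.1(d), $N_d\le2N_{2d}<2(2d)^{2s+1/2}$. Hence $\varepsilon\ge c_0(2d)^{-s}/2$, as required.

*Proof of Proposition A.2.* Let $\kappa\in(0,1/2)$, to be chosen at the end. Note that $\varepsilon\le1/2$.

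*Step 1: the signal.* Write $B_d=\sum_l\beta_lo_lo_l^\top$ with $(o_l)$ orthonormal, and let $\theta=\sum_l\zeta_l\sqrt{\beta_l}\,o_l$ with independent uniform signs $\zeta_l$. Then $\theta$ is symmetric, $|\theta|=1$, $\mathbb E\theta\theta^\top=B_d$, and $\theta^\top G\theta\le M\operatorname{tr}B_dG$. By Lemma A.1(c) and $V_d\le3\sqrt d$,
$$\frac{\varepsilon^2\,\theta^\top G\theta}d\le\alpha:=\frac{M\varepsilon^2\operatorname{tr}B_dG}d\le Cc_0^2\,d^{-1/4}.\tag{15}$$
We take $c_1$ small enough that $\alpha\le1$.

*Step 2: the masking heights.* For each $r=(l,l')\in\{1,\dots,M\}^2$, let $w^r$ maximize $v_lv_{l'}/|v|_\infty$ over $\mathcal V_d$. The maximum is at least $1$, so $|w^r|_\infty\ge1$. Put
$$v^r=\frac{\mathbf 1+w^r}2,\qquad\pi_r=\frac\kappa{M^2|v^r|_\infty},\qquad\pi_0=1-\sum_r\pi_r\ge1-\kappa .$$
We have $1\le|v^r|_\infty\le|w^r|_\infty$. Expanding $v[i]v[i']$ in coordinates gives
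$$K_d(i,i')\le\sum_r\frac{w^r[i]\,w^r[i']}{|w^r|_\infty}\le\frac{4M^4}\kappa\max_r\ \pi_r\,v^r[i]\,v^r[i'].\tag{16}$$
Let $h=w^r-\mathbf 1$. Since $h[i]\ge-1$, we have $v^r[i]=1+h[i]/2\ge(1+|h[i]|)/4$. By Lemma A.1(a),
$$J_r:=\frac1d\sum_i\frac{(v^r[i]-1)^2}{v^r[i]}\le1.\tag{17}$$

*Step 3: the priors.* Draw independent pairs $(u_k,u_k')$, $1\le k\le d$, as follows.

- With probability $\pi_r$, the pair is $(v^r,v^r)$. We then call $k$ *masking*.
- With probability $\pi_0$, the pair is $(\mathbf 1,\mathbf 1)$ under prior 0, and $(\mathbf 1,\mathbf 1+\varepsilon\theta_k)$ under prior 1. Here the $\theta_k$ are independent copies of $\theta$.

Let $I_1,\dots,I_d$ be the intervals of $\mathcal I_{j+1}$ in $[0,1/2)$, and let $\bar u=d^{-1}\sum_ku_k$. Define
$$\vec p=u_k/2\ \text{ on }I_k,\qquad\vec p=2\cdot\mathbf 1-\bar u/2\ \text{ on }[1/2,1).$$
Define $\bar u'$ and $\vec q$ in the same way from the $u_k'$. Every component integrates to one.

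Let $\Omega$ be the event that $d^{-1}\sum_{k\text{ masking}}|u_k|_\infty\le1/2$. The left side has mean $\kappa$, so $\mathbb P(\Omega^c)\le2\kappa$.

On $\Omega$, the vectors $\bar u$ and $\bar u'$ lie in $[1/2,2]^M$, so the components are densities bounded by $A$. Also, at least $d/2$ indices are not masking. Under prior 0 we have $\vec p=\vec q$. Under prior 1, on $\Omega$, we have $\|p_l-q_l\|_\infty\le\varepsilon$ for all $l$, and $\sum_l\|p_l-q_l\|_1\ge\varepsilon/8$. Thus on $\Omega$ both priors produce admissible parameters.

*Step 4: a Poisson experiment.* Suppose that, given the pairs, we observe independent Poisson variables with means $u_k[i]/d$ and $u_k'[i]/d$, for $i\le n$ and $k\le d$. Under either prior, the $d$ blocks of $2n$ counts are i.i.d.

Let $P$ and $P_r$ be the laws of one block for the pairs $(\mathbf 1,\mathbf 1)$ and $(v^r,v^r)$. Let $x_1,\dots,x_n$ be the counts of the second sample in that block. The laws of a block under the two priors are
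$$\bar P_0=\pi_0P+\sum_r\pi_rP_r,\qquad\bar P_1=\bar P_0+\pi_0(\mathbb E_\theta\mathcal L_\theta(\varepsilon)-1)P,$$
where $\mathcal L_\theta(\varepsilon)=\prod_i(1+\varepsilon\theta[i])^{x_i}e^{-\varepsilon\theta[i]/d}$.

We have $\mathbb E_P[\mathcal L_\theta(\varepsilon)\mathcal L_\theta(\varepsilon')]=\exp(\varepsilon\varepsilon'\theta^\top G\theta/d)$. So the terms of the expansion of $\mathcal L_\theta(\varepsilon)$ in powers of $\varepsilon$ (the Charlier expansion) are orthogonal in $\mathbb L_2(P)$. The term of order $m$ has squared norm at most $\alpha^m/m!$. Odd terms vanish on averaging over $\theta$. By (15),
$$\mathbb E_\theta\mathcal L_\theta(\varepsilon)=1+\frac{\varepsilon^2}2U(F)+S,\qquad\mathbb E_PS^2\le\alpha^4\le\frac{Cc_0^8}d,$$
where $F(i,i')=\omega(i)^\top B_d\,\omega(i')$ and
$$U(F)=\sum_{i,i'}F(i,i')(x_i-1/d)(x_{i'}-1/d)-\sum_iF(i,i)x_i .$$

We now let each pair $(i,i')$ be masked by the height that suits it best. Assign $(i,i')$ to the first $r$ attaining the maximum in (16), and let $F_r$ be the restriction of $F$ to the pairs assigned to $r$. Each $F_r$ is symmetric, and $F=\sum_rF_r$. The inequality $(\sum a_r)^2/\sum b_r\le\sum a_r^2/b_r$, applied pointwise, gives
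$$\chi^2(\bar P_1,\bar P_0)\le\mathbb E_PS^2+\frac{\varepsilon^4}4\sum_r\frac1{\pi_r}\sum\frac{P^2}{P_r}U(F_r)^2,\tag{18}$$
where the inner sum runs over all values of the block.

A direct computation shows that $P^2/P_r=e^{2J_r}\tilde P_r$. Here $\tilde P_r$ is the product Poisson law with means $\mu_i=1/(d\,v^r[i])$ in both samples. Put $y_i=\mu_i-1/d$, so that $\sum_iy_i^2/\mu_i=J_r$. With $\tilde x=x-\mu$,
$$U(F_r)=\Big[\tilde x^\top F_r\tilde x-\sum_iF_r(i,i)x_i\Big]+2\tilde x^\top F_ry+y^\top F_ry .$$
Let $\Sigma_r=\sum_{i,i'}F_r(i,i')^2\mu_i\mu_{i'}$. Under $\tilde P_r$ the three terms are orthogonal. The first has second moment $2\Sigma_r$. By the Cauchy–Schwarz inequality, the other two have second moments at most $4J_r\Sigma_r$ and $J_r^2\Sigma_r$.

By (17), the inner sum in (18) is thus at most $7e^2\Sigma_r$. By (16) and (1),
$$\sum_r\frac{\Sigma_r}{\pi_r}\le\frac{4M^4N_d^2}{\kappa d^2}.$$
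Since $\varepsilon^4N_d^2=c_0^4d$, we obtain $\chi^2(\bar P_1,\bar P_0)\le Cc_0^4/(\kappa d)$. The Kullback divergence is additive and bounded by $\chi^2$, so Pinsker's inequality gives
$$\mathrm{TV}(\bar P_0^{\otimes d},\bar P_1^{\otimes d})\le Cc_0^2/\sqrt\kappa.\tag{19}$$

*Step 5: return to one observation per index.* Let $\sigma_i=\bar u[i]$ be the total intensity of index $i$ in the first sample. Its mean is
$$\bar\sigma_i=1+\sum_r\pi_r(v^r[i]-1)\in[1/2,2].$$
This mean is the same under both priors, and it is also the mean of $\sigma_i'=\bar u'[i]$. Let $\varphi(x)=(1-e^{-x})/x$, and note that $\varphi(\bar\sigma_i)>1/4$.

From the Poisson counts we generate $\tilde Y_i$ as follows. If index $i$ has at least one point in the first sample, then with probability $1/(4\varphi(\bar\sigma_i))$ we choose one of its points at random, and draw $\tilde Y_i$ uniformly on the corresponding $I_k$. In all other cases, $\tilde Y_i$ is uniform on $[1/2,1)$. We generate $\tilde Z_i$ in the same way from the second sample. This rule is the same under both priors.

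Given the pairs, the generated variables are independent, and
$$\mathbb P(\tilde Y_i\in I_k)=\frac{u_k[i]}{4d}\cdot\frac{\varphi(\sigma_i)}{\varphi(\bar\sigma_i)},\qquad\int_{I_k}f_i=\frac{u_k[i]}{4d}.$$
On $\Omega$, the density $f_i$ gives mass at least $1/2$ to $[1/2,1)$. Since $\varphi$ is Lipschitz, the $\chi^2$ divergence of the law of $\tilde Y_i$ from $f_i$ is then at most $C(\sigma_i-\bar\sigma_i)^2$. The same holds for $\tilde Z_i$, $g_i$ and $\sigma_i'$.

Under either prior, (15) and (17) give
$$\sum_i\operatorname{Var}\sigma_i'\le\frac1d\sum_i\mathbb E(u_1'[i]-1)^2\le\alpha+\sum_r\pi_r|v^r|_\infty J_r\le\alpha+\kappa,$$
and likewise for $\sigma_i$. By the Pinsker and Jensen inequalities, the total variation between the conditional laws of $(\tilde Y,\tilde Z)$ and $(Y,Z)$, integrated over $\Omega$, is at most $C\sqrt{\alpha+\kappa}$.

Apply any test $\Delta$ to $(\tilde Y,\tilde Z)$. By (19), its two errors, averaged over the priors, sum to at least $1-Cc_0^2/\sqrt\kappa$. Its risk in the original model is therefore at least
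$$1-Cc_0^2/\sqrt\kappa-4\kappa-C\sqrt{\alpha+\kappa}.$$
By (15), this exceeds $\gamma$ if we choose first $\kappa$ and then $c_1$ small enough. ∎

### A.4. Proofs of Corollary 3.1 and Example 3.1

Theorems 3.1 and 3.2 give $\rho_n(s)\asymp d^{-s}$ with $d=d_s$. By (2) and Lemma A.1,
$$d^{1+4s}\le\frac{N^2}{\min(A,1+d/n)},\qquad(2d)^{1+4s}>\frac{N^2}{M\min(A,2+2d/N)}.$$
The first inequality gives all the lower bounds of the corollary. The second gives the upper bound in item 1. It also gives $\rho_n(s)\lesssim N^{-2s/(1+4s)}\vee N^{-3s/(2+4s)}$ for every $A$, and the first of these two terms dominates exactly when $s\ge1/4$. This proves the corollary. The constants are uniform over $s\in(0,1/4]$.

For $M=2$, write $\omega(i)=(1-w_i,w_i)$ and let $\bar w$ be the mean of the $w_i$. Then $\det G=n\sum_i(w_i-\bar w)^2$, and the largest eigenvalue of $G$ lies in $[n/2,n]$. Thus
$$\sum_i(w_i-\bar w)^2\le N\le2\sum_i(w_i-\bar w)^2.\tag{20}$$

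In Example 3.1 this gives $N\asymp m\eta^2$. For $v\in\mathcal V_d$, Lemma A.1(a) yields $v_1\le2+2d/n$ and $\eta v_2\le2+d/m$. Hence
$$\frac{v[i]v[i']}{|v|_\infty}\le2v_1+2\eta^2v_2\le C(1+d/n_*),$$
and (6) gives $N_d^2\gtrsim N^2/(1+d/n_*)$.

Conversely, $v=(1,1+d/(m\eta))$ belongs to $\mathcal V_d$ by (5). It gives $K_d(i,i')\ge\eta(1+d/m)$ for $i,i'\le m$. We also have $K_d\ge1+d/n$. Taking $B=\operatorname{diag}(0,1)$ in (1) gives the matching bound, and the rate follows from (2). ∎

### A.5. Proof of Theorem 3.3

Here the positive constants $c,C$ may depend on $L$. Put
$$m=\lfloor\sqrt n\rfloor,\qquad n'=n-Lm,\qquad\eta=\eta_0m^{-1/2},\qquad x_r=\frac r{L+1}\quad(1\le r\le L),$$
where $\eta_0=\eta_0(L)\le x_1/2$ is a small positive constant. We specify the second weights $w_i$.

- **Design II.** There are $n'$ indices with $w_i=\eta$. For each $r$, there are $m$ indices with $w_i=x_r$.
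- **Design I.** There are $\lfloor n'/2\rfloor$ indices with $w_i=0$, as many with $w_i=2\eta$, and one with $w_i=\eta$ if $n'$ is odd. For each $r$, there are $m$ indices with $w_i=y_r$.

*Matching the moments.* The designs have the same moments up to order $L$ if
$$\sum_ry_r^l=\sum_rx_r^l-\frac{\lfloor n'/2\rfloor}m(2^l-2)\eta^l,\qquad1\le l\le L .$$
The last term vanishes for $l=1$. For $l\ge2$ it is at most $C\eta_0^2$, uniformly in $n$. The map $y\mapsto(\sum_ry_r^l)_{l\le L}$ has a nonsingular Jacobian of Vandermonde type at $x$. By the inverse function theorem, a solution $y\in(0,1)^L$ exists if $\eta_0$ is small enough.

In design II, the sum $\sum_i(w_i-\bar w)^2$ lies between $m(x_2-x_1)^2/2$ and $\sum_iw_i^2\le Cm$. By (20), $N\asymp m$ for both designs.

*The rate of design I.* Let $d=d_s$, so that $d\le N^2\le Cn$. By Lemma A.1(a), every $v\in\mathcal V_d$ satisfies $v[i]\le C$ on the two large groups. Hence $K_d(i,i')\le C$ when $i$ and $i'$ lie in these groups.

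By (20), the design formed by these two groups alone has smallest eigenvalue at least $cn\eta^2\ge cN$. Restricting the sum (1) to them and using (6), we get $N_d\ge cN$. Therefore $(2d)^{1+4s}>N_{2d}^2\ge cN^2$, and $\rho^{\mathrm I}_n(s)\lesssim N^{-2s/(1+4s)}$. The reverse bound is in (4).

*The rate of design II.* Let $\theta=(-\eta,1-\eta)$. Then $\theta[i]=w_i-\eta$ vanishes on the large group. For $d\le m^{3/2}$, the vector
$$v=\mathbf 1+\frac d{Lm}\theta$$
is nonnegative, and it belongs to $\mathcal V_d$ by (5). It represents a spike of the second component offset by a dip of the first.

On the $Lm$ remaining indices we have $v[i]\ge c(1+d/m)$, while $|v|_\infty\le1+d/m$. Hence $K_d\ge cd/m$ on pairs of such indices. Taking $B=\theta\theta^\top/|\theta|^2$ in (1) gives
$$N_d^2\le Cm^3/d\qquad\text{for }d\le m^{3/2}.$$
If $d_s\le m^{3/2}$, this and (2) give $d_s^{2+4s}\le Cm^3$. If $d_s>m^{3/2}$, the monotonicity of $N_d$ gives $d_s^{1+4s}\le Cm^{3/2}$, and squaring leads to the same bound. By Theorem 3.2, $\rho_n^{\mathrm{II}}(s)\gtrsim N^{-3s/(2+4s)}$. The reverse bound is in (4). ∎

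### A.6. Proof of Theorem 3.4

Here $r_i$ and $Q_\xi$ refer to the kernel $H(i,i')=\langle a(i),a(i')\rangle$. Since $\sum_ia(i)a(i)^\top=G^{-1}$ and $|\omega(i)|\le1$,
$$|a(i)|\le\frac1N,\qquad\sum_ia_l(i)^2\le\frac1N,\qquad\sum_{i,i'}H(i,i')^2\le\frac M{N^2}.$$
Let $\nu(I)=N|\lambda(I)|_1$ and $t_I=1+\nu(I)$. The set function $\nu$ is a measure of total mass $MN$. Lemma A.2 applies to $\hat t^\star_I$ with $c_i^l=Na_l(i)$. Lemma A.3 applies to $2T_j^\star$, with the involution of $\mathcal I_{j+1}$ that exchanges $I^-$ and $I^+$.

*First-type error.* For $x,y\ge0$,
$$\frac{xy}{(1+x+y)^2}\le\frac x{1+x}+\frac y{1+y}-\frac{x+y}{1+x+y}.$$
Put $\Phi_j=\sum_{I\in\mathcal I_j}\nu(I)/(1+\nu(I))$, which lies in $[0,MN]$. Then
$$\sum_{j\ge0}\sum_{I\in\mathcal I_j}\frac{\nu(I^-)\nu(I^+)}{t_I^2}\le\sum_{j\ge0}(\Phi_{j+1}-\Phi_j)\le MN.\tag{21}$$
Under $\Theta_0$, Lemmas A.2 and A.3 give
$$\mathbb E(T_j^\star)^2\le CN^{-4}\sum_{I\in\mathcal I_j}\frac{\nu(I^-)\nu(I^+)}{t_I^2}.$$
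By (21), $\sum_j\mathbb E(T_j^\star)^2\le CN^{-3}$. The first-type error is thus at most $C/z^2$, and we fix $z$ so that this is at most $\gamma/2$.

*Second-type error.* From now on $C$ may also depend on $R$. Let $(\vec p,\vec q)\in\Theta_1(s,C_\star N^{-3s/(2+4s)})$ with $s\le1/4$. Since $\mathbb L_1$ distances are at most $2$, necessarily $N\ge(C_\star/2)^4$. So $N$ is as large as we wish if $C_\star$ is large.

Let $d=2^j$ be the largest power of two not exceeding $N^{3/(2+4s)}$. Then $d\ge N/2$ and $N^{3/2}/3\le d^{1+2s}\le N^{3/2}$. Put $\beta(I)=\delta(I^-)-\delta(I^+)$. The vectors $\sqrt d\,\beta(I)$ are the Haar coefficients of $\vec p-\vec q$ at level $j$, so
$$\sum_{I\in\mathcal I_j}|\beta(I)|^2\le MR^2d^{-1-2s}\le CN^{-3/2}.$$
Take $C_\star$ large enough that $C_\star>2R$ and $\Lambda:=(C_\star/2-R)^2/(3M)\ge1$. Then $\sum_I|\delta(I)|\ge(C_\star/2-R)d^{-s}$ and $\sum_It_I=d+MN\le3Md$. Hence
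$$\mathcal E:=\sum_{I\in\mathcal I_j}\frac{|\delta(I)|^2}{t_I}\ge\Lambda N^{-3/2}.$$

Let $S_\xi=\sum_i\xi_ia(i)\omega(i)^\top$. Its mean is $\mathrm{Id}/2$, and $\mathbb E\|S_\xi-\mathrm{Id}/2\|_F^2\le M/(4N)$. So the event $\Omega=\{\|S_\xi-\mathrm{Id}/2\|_F\le1/10\}\in\mathcal F$ has probability at least $1-C/N$. We have
$$r_i(h)=\langle a(i),S_\xi h\rangle-\xi_i|a(i)|^2h[i],\qquad Q_\xi(h)=|S_\xi h|^2-\sum_i\xi_i|a(i)|^2h[i]^2 .$$
On $\Omega$, if $N\ge30M$, it follows that for all $h$,
$$\sum_ir_i(h)^2\le C|h|^2/N,\qquad|h|^2/8\le Q_\xi(h)\le|h|^2 .$$
Consequently, on $\Omega$,
$$\mu:=\mathbb E(T_j^\star\mid\mathcal F)=\frac14\sum_I\frac{Q_\xi(\delta(I))-Q_\xi(\beta(I))}{\hat t_I^\star}\ge\frac1{32}\sum_I\frac{|\delta(I)|^2}{\hat t_I^\star}-CN^{-3/2}.$$
Since $\delta(I^\mp)=(\delta(I)\pm\beta(I))/2$, Lemmas A.2 and A.3 and (21) give
$$\mathbb E\big[(T_j^\star-\mu)^21_\Omega\big]\le CN^{-3}+CN^{-2}\sum_I\frac{|\delta(I)|^2+|\beta(I)|^2}{t_I}\le\frac{C\mathcal E^2}\Lambda .$$

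Fix $y>0$ and take $\Lambda$ large in terms of $y$ and $z$. By Lemma A.2, outside an event of probability at most $Cy+C/N$, the event $\Omega$ holds and $\mu-zN^{-3/2}\ge y\mathcal E/64$. The second-type error is therefore at most
$$Cy+C/N+C/(y^2\Lambda).$$
Choosing first $y$ small and then $C_\star$ large makes this at most $\gamma/2$, uniformly in $s$. ∎

### A.7. Proof of Theorem 3.5

Let $\mathcal J$ be the set of integers $j$ such that $2^j=(N/\sqrt{\ln\ln N})^{2/(1+4s_j)}$ for some $s_j\in[s_*,s^*]$. Its cardinality is of order $\ln N$.

Let $\theta$ be a unit eigenvector of $G$ for the eigenvalue $N$, and let $\psi_{jk}$ be the Haar wavelets. For $j\in\mathcal J$, put $\varepsilon_j=\min(1,R)2^{-js_j}$ and
$$p_l=1,\qquad q_l=1+\varepsilon_j\theta_l\,2^{-j/2}\sum_{k=0}^{2^j-1}\zeta_k\psi_{jk},$$
with independent uniform signs $\zeta_k$. These densities are bounded by $2$, and the pair belongs to $\Theta_1(s_j,c_\star2^{-js_j})$.

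Let $\mathcal L_j$ be the likelihood ratio, averaged over the signs, with respect to the null hypothesis in which all components are uniform. By orthogonality of the wavelets, $\mathbb E\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$. If $\zeta'$ is an independent copy of $\zeta$, then
$$\mathbb E\mathcal L_j^2=\mathbb E_{\zeta,\zeta'}\prod_i\Big(1+\theta[i]^2\varepsilon_j^22^{-j}\sum_k\zeta_k\zeta'_k\Big)\le\exp\big(N^2\varepsilon_j^42^{-j-1}\big)\le\sqrt{\ln N}.$$
Hence the average of the $\mathcal L_j$ over $\mathcal J$ has variance at most $\sqrt{\ln N}/|\mathcal J|$, which tends to zero. So does the total variation between the null law and the mixture of alternatives, and the theorem follows. ∎
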